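# Incremental Input-to-State Stability of Long Short-Term Memory Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Control schemes based on Long Short-Term Memory (LSTM) networks rely on the incremental input-to-state stability (δISS) of the model, which is enforced through sufficient conditions on the weights. This paper shows that these conditions cannot be replaced by an exact test. For LSTM networks with rational weights, one bounded input and a fixed, sufficiently large number of neurons, both δISS and exponential δISS are undecidable. This remains true if the test may answer arbitrarily on the boundary of the stability region. Exponential δISS always has a finite certificate, whereas no sound system of machine-checkable certificates covers all δISS networks. The last statement also holds for ordinary tanh recurrent networks, whose echo state property is therefore undecidable.

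## I. INTRODUCTION

Recurrent neural networks provide black-box models for Model Predictive Control (MPC), and δISS is the property that makes them usable. Terzi et al. [2] derived an inequality on the weights of an LSTM network that implies exponential δISS. Schimperna and Magni [1] built on it an observer, a constraint tightening and an offset-free controller. Other sufficient conditions and stable parameterizations are given in [3]–[5]. In reservoir computing the same requirement is called the echo state property, and sharper conditions for it have been sought since its introduction [6], [7]. Since a sufficient condition may reject a stable model, it is natural to ask for a checkable condition that is also necessary.

For piecewise affine dynamics the answer is negative. Blondel, Bournez, Koiran and Tsitsiklis [8] proved that global asymptotic stability of saturated linear systems is undecidable, with a number of states that grows with the instance. This was transferred to ReLU controllers in [9] and to linear MPC in [10]. These proofs use the affine pieces of the nonlinearity to execute a Turing machine exactly, and the sigmoid and tanh have no such pieces. Smooth networks can simulate Turing machines from prepared initial states [11], and reachability for iterated networks is studied in [12], but stability concerns all initial states. The author knows of no earlier undecidability result for the stability of LSTM or tanh networks.

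This paper proves the following for networks with one input in $[-1,1]$ and a fixed, sufficiently large number of neurons. In the algorithmic statements the weights are rational.

- No algorithm separates exponentially δISS LSTM networks from those that fail to be δISS under every sufficiently small change of the weights.
- No sound system of certificates covers all δISS networks, for either LSTM or tanh networks.
- No finite formula built from arithmetic, exponentials and quantifiers over real numbers characterizes δISS or exponential δISS of LSTM networks.

The main idea is that the network does not have to execute a computation. Since δISS quantifies over all inputs, the input can propose the computation and the network only has to check it. Two cells with different forget gates make this check exact, and one neuron placed at a saddle-node bifurcation turns its outcome into a stability property. The reduction from machine immortality [13] and the coding of tapes by real numbers follow [8], [14]. The use of sign conditions on matrix products follows [15], [16].

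Section II states the problem and introduces the components of the construction. Section III contains the main theorems, Section IV an example, and Section V the conclusions. Proofs are collected in the Appendix.

### A. Notation

$\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms and the matrix norms they induce. The $j$-th component of $v$ is $v_{(j)}$, the element-wise product is $\circ$, and the spectral radius is $\rho(\cdot)$. Scalar functions act on vectors element-wise. The sigmoid is $\sigma(a)=1/(1+e^{-a})$, so that $\sigma(2a)=(1+\tanh a)/2$. A Turing machine *halts* if it stops when started on the blank tape.

### B. Definitions

Consider $x_{k+1}=f(x_k,u_k)$ with $u_k\in\mathcal U$ and a positively invariant set $\mathcal X$.

*Definition (δISS):* The system is δISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories in $\mathcal X$ satisfy

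$$\|x_k-x'_k\|\le\beta(\|x_0-x'_0\|,k)+\gamma\Big(\max_{0\le j<k}|u_j-u'_j|\Big).$$

It is *exponentially δISS* if one can take $\beta(s,k)=\mu s\lambda^k$ with $\lambda\in(0,1)$.

*Definition (complete trajectory):* A complete trajectory is a bounded solution defined for all $k\in\mathbb Z$, with inputs in $\mathcal U$. The system has the *echo state property* if no two distinct complete trajectories have the same input.

*Definition (semidecidable):* A property is semidecidable if some algorithm stops exactly on the instances that have it.

## II. PROBLEM FORMULATION AND NETWORK CONSTRUCTION

The problem is to decide from the weights whether a network is δISS. The networks constructed below have four components. A demultiplexer turns the scalar input into a vector. This vector drives a verifier and an accumulator, whose outputs drive a detector.

### A. Network models

Throughout, $\mathcal U=[-1,1]$. The LSTM network of [1], [2] has state $x=(c,h)\in\mathbb R^{2n}$ and equations

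$$
\begin{aligned}
c_{k+1}&=\sigma(W_{\rm f}u_k+U_{\rm f}h_k+b_{\rm f})\circ c_k\\
&\quad+\sigma(W_{\rm i}u_k+U_{\rm i}h_k+b_{\rm i})\circ\tanh(W_{\rm c}u_k+U_{\rm c}h_k+b_{\rm c}),\\
h_{k+1}&=\sigma(W_{\rm o}u_k+U_{\rm o}h_k+b_{\rm o})\circ\tanh(c_{k+1}).
\end{aligned}\tag{1}
$$

The four affine expressions are called the forget, input, candidate and output arguments. The network output is an affine function of $h$.

Let $\bar\sigma^\star=\sigma(\|[W_\star\ U_\star\ b_\star]\|_\infty)$ for $\star\in\{\rm f,i,o\}$, and define $\bar\sigma^{\rm c}$ likewise with tanh. Put $\bar c=\bar\sigma^{\rm i}\bar\sigma^{\rm c}/(1-\bar\sigma^{\rm f})$. Since $\|c_{k+1}\|_\infty\le\bar\sigma^{\rm f}\|c_k\|_\infty+\bar\sigma^{\rm i}\bar\sigma^{\rm c}$, every box

$$\mathcal X_r=\{\|c\|_\infty\le r,\ \|h\|_\infty\le1\},\qquad r\ge\bar c,$$

is positively invariant, and all complete trajectories lie in $\mathcal X=\mathcal X_{\bar c}$. As in [1], stability is considered on $\mathcal X$. The sufficient condition used there is $\rho(A_\delta)<1$, with

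$$A_\delta=\begin{bmatrix}\bar\sigma^{\rm f}&\alpha\\ \bar\sigma^{\rm o}\bar\sigma^{\rm f}&\alpha\bar\sigma^{\rm o}+\frac14\tanh(\bar c)\|U_{\rm o}\|\end{bmatrix}.$$

Here $\alpha$ is a linear combination of $\|U_{\rm f}\|,\|U_{\rm i}\|,\|U_{\rm c}\|$ whose coefficients depend only on the $\bar\sigma^\star$.

A *tanh network* is the system

$$x_{k+1}=\tanh(Ax_k+Bu_k+b),\qquad \mathcal X=[-1,1]^n.\tag{2}$$

A network is *exponentially forgetting* if on each box $\mathcal X_r$ (on $\mathcal X$ for (2)) there are $\mu>0$ and $\lambda\in(0,1)$ such that trajectories with equal inputs satisfy

$$\|x_k-x_k'\|\le\mu\lambda^k\|x_0-x_0'\|.\tag{3}$$

It is *acyclic* if its neurons can be ordered so that the arguments of each depend only on $u$ and on earlier neurons. The next two lemmas hold for both (1) and (2). They are standard in substance; see [6], [17] for the first.

**Lemma 1.** A network is δISS if and only if it has the echo state property.

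**Lemma 2.**

1. A network is exponentially δISS if and only if, for some $T\ge1$,
$$\max_{\mathcal X\times\mathcal U^T}\|\partial x_T/\partial x_0\|<1.\tag{4}$$
2. Exponential δISS is open in the weights, and is semidecidable for rational weights.
3. Acyclic networks are exponentially forgetting.

*Proofs:* See Appendix A.

### B. Signals and logical tests

A *signal* is an affine function of $h$ with rational coefficients. A *gate neuron* is an LSTM neuron whose forget and input arguments are $0$ and whose candidate argument is $1$. Its cell obeys $c_{k+1}=(c_k+\tanh1)/2$, so it equals $\tanh1$ on complete trajectories. Set

$$\varsigma=\tanh(\tanh1),\qquad\psi(a)=\varsigma\tanh a.$$

On complete trajectories, a gate neuron with output argument $0$ has $h^\circ=\varsigma/2$. A gate neuron with output argument $2a_k$ gives

$$2(h_{k+1}-h^\circ_{k+1})=\psi(a_k).$$

Thus $\varsigma$ is a signal, and $\psi$ can be applied, with one step of delay, to any signal plus a rational multiple of $u$. In a tanh network the same holds with $\varsigma=1$ and with signals affine in $x$. *Identities between signals always refer to complete trajectories.*

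Two combinations will be used repeatedly:

$$
\begin{aligned}
q(a)&=2\psi(1)-\psi(1+a)-\psi(1-a)=2\varsigma\Big(\tanh1-\frac{\sinh2}{\cosh2+\cosh2a}\Big),\\
o(a,b)&=\psi(a)+\psi(b)-\psi(a+b)=\varsigma\tanh a\,\tanh b\,\tanh(a+b).
\end{aligned}
$$

The function $q$ is even, takes values in $[0,2)$, vanishes only at $0$, and has $q''(0)>0$. For $a,b\ge0$, the function $o$ is nonnegative and vanishes exactly when $ab=0$. Its partial derivatives are positive for $a,b>0$.

**Lemma 3.** Let a condition at time $k$ be built with "and" and "or" from finitely many equations $a_{k+j}=0$, where $a$ is a signal and $j\in\mathbb Z$. By appending neurons acyclically, one obtains a signal $e\ge0$ and a delay $\ell$ such that $e_{k+\ell}=0$ exactly when the condition holds at time $k$. The number of added neurons does not depend on the coefficients of the signals.

*Proof:* See Appendix B.

### C. Demultiplexer

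**Lemma 4.** Let $m\ge1$ and $D=2m+1$. There is an acyclic LSTM network with rational weights, scalar input and a vector of $m$ signals $w$ with the following property. Every sequence in $[-1,1]^m$ that vanishes outside $D\mathbb Z$ equals $(w_k)$ on some complete trajectory.

*Proof:* See Appendix B.

### D. Verifier

A *relation of format* $(d,I,J)$ is a union $\mathcal R\subseteq[0,1]^d\times[0,1]^d$ of $J$ polytopes. Each polytope is given by $I$ affine inequalities $\ell_i(z,z')\ge0$, scaled so that $\ell_i\le1$ on the unit cube. A *path* is a sequence $(z_t)_{t\in\mathbb Z}$ with $(z_t,z_{t+1})\in\mathcal R$ for all $t$.

**Lemma 5.** There are a fixed format and an algorithm that maps each Turing machine $\mathcal M$ to a relation of that format with rational coefficients. The relation has a path if and only if $\mathcal M$ does not halt.

*Proof:* See Appendix C.

**Lemma 6.** For each relation $\mathcal R$ there are an integer $D$ and an acyclic LSTM network with scalar input and signals $e\ge0$ and $w^*$ such that:

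1. If $e\equiv0$ on a complete trajectory, then $\mathcal R$ has a path. The path is periodic if the trajectory is.
2. If $\mathcal R$ has a path, then $e\equiv0$ on some complete trajectory. On it, $w^*$ can be prescribed to be any sequence in $[-1,1]$ that vanishes outside $D\mathbb Z$.

The number of neurons and $D$ depend only on the format. For a given format, the weights are fixed rational affine functions of the coefficients of $\mathcal R$, which may be real.

*Proof:* See Appendix D.

### E. Accumulator

The verifier responds to a computation that never ends. The next component responds to one that does.

**Lemma 7.** Let $w^*$ be the input or a signal of an acyclic LSTM or tanh network. From a Turing machine $\mathcal N$ one can compute rational weights for a fixed number of additional neurons, driven by $w^*$, and a signal $p$ such that:

1. The enlarged network is exponentially forgetting, $|p|\le1/5$, and $p\equiv0$ if $w^*\equiv0$.
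2. If $\mathcal N$ does not halt, then $p\le0$.
3. If $\mathcal N$ halts, then for every $D\ge1$ there are $P\ge1$ and $C>0$ with the following property. For every small $\eta>0$, some $P$-periodic $w^*$ with values in $[0,1]$, vanishing outside $D\mathbb Z$, gives a $P$-periodic $p$ with
$$p_k=O(\eta),\qquad\sum_{k=0}^{P-1}p_k=C\eta+O(\eta^2).\tag{5}$$

*Proof:* See Appendix E.

### F. Detector

The detector is one LSTM neuron $(c,h)$ driven by a signal $s$. Its forget and output arguments are $0$, its input argument is $8h$, and its candidate argument is $2h+s$. After the first step $2h=\tanh c$, and therefore

$$c_{k+1}=\varphi(c_k,s_k),\qquad\varphi(c,s)=\tfrac12c+\sigma(4\tanh c)\tanh(\tanh c+s).\tag{6}$$

**Lemma 8.**

1. $0<\partial_s\varphi\le1$, and $\varphi(c,s)=c+s/2+O(c^2+s^2)$ near the origin.
2. $c<\varphi(c,0)<0$ for $c<0$, and $\varphi(c,0)>c$ for $0<c\le1$.
3. $0<\partial_c\varphi\le0.92$ for $c\ge1$ and $s\ge-1/4$.

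In particular, $\varphi(c,s)>1$ whenever $c\ge1$ and $s\ge0$.

*Proof:* See Appendix F.

## III. UNDECIDABILITY RESULTS

There is an absolute constant $n_0$ such that the results of Sections III and IV hold for every fixed $n\ge n_0$. Unless stated otherwise, networks have $n$ neurons, one input and rational weights.

### A. Stability tests

A network is *robustly not δISS* if no network with sufficiently close real weights is δISS.

**Theorem 1.** From two Turing machines $\mathcal M$ and $\mathcal N$ one can compute an LSTM network such that:

1. If $\mathcal M$ halts and $\mathcal N$ does not, the network is exponentially δISS.
2. If $\mathcal M$ does not halt, the network is not δISS. Two complete trajectories with the same input remain at distance at least $1$.
3. If $\mathcal N$ halts and $\mathcal M$ does not, the network is robustly not δISS.

*Proof:* See Appendix G.

**Corollary 1.** No algorithm that terminates on every LSTM network accepts all exponentially δISS networks and rejects all networks that are robustly not δISS. In particular, δISS and exponential δISS are undecidable. Exponential δISS is equivalent to the halting problem under many-one reductions.

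### B. Stability certificates

By Lemma 2, every exponentially δISS network can be certified by searching for $T$ in (4). For δISS, even an unbounded search is insufficient.

**Theorem 2.** From a Turing machine $\mathcal N$ one can compute an LSTM network and a tanh network, each of which is δISS if and only if $\mathcal N$ does not halt.

*Proof:* See Appendix H.

A *sound certificate system* is an algorithm that receives the weights and a finite string, and accepts only if the network is δISS. The string may describe a Lyapunov function, a contraction metric or a formal proof.

**Corollary 2.** For both LSTM and tanh networks, every sound certificate system leaves some δISS network without a certificate. The echo state property of tanh networks is undecidable. For LSTM networks, neither δISS nor its negation is semidecidable.

### C. Consequences for identification and MPC

**Corollary 3.**

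1. There is no computable positive integer function $F$ of the weights such that every exponentially δISS LSTM network admits constants $\mu\le F$ and $\lambda\le1-1/F$.
2. There is an LSTM network that is not δISS although, for every periodic input, all its trajectories converge to a single periodic trajectory.
3. Consider single-input, single-output LSTM networks with $\rho(A_\delta)<1$, with the number of neurons now part of the data. It is undecidable whether some trajectory keeps the output in a given rational interval for all $k\ge0$.

*Proofs of Corollaries 1–3:* See Appendix I.

*Remark 1:* The MPC design in [1] uses an incremental Lyapunov function with lower and upper constants $c_{\rm s,l},c_{\rm s,u}$ and rate $\rho_{\rm s}$. Such a function gives $\mu=c_{\rm s,u}/c_{\rm s,l}$ and $\lambda=\rho_{\rm s}$. Item 1 therefore excludes a computable a priori bound on these design constants over all exponentially δISS networks.

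## IV. EXAMPLE

Undecidability alone does not rule out a closed-form criterion, because it is unknown whether the first-order theory of the real exponential is decidable. The following example rules it out directly.

For $\theta\in(0,1]$, consider the relation

$$\mathcal R_\theta=\{(z,z')\in[0,1]^2:\ z'=z+\theta\}\cup\{(1,0)\}.$$

A path must return to $0$ and then reach exactly $1$ in steps of length $\theta$. So a path exists if and only if $1/\theta$ is an integer.

Connect the verifier of $\mathcal R_\theta$ to the detector, with $s=e$. The weights depend affinely on $\theta$. Parts 1 and 2 of Appendix G apply with $p=0$, and do not use rationality. Hence the network is not δISS for

$$\theta\in\{1,\tfrac12,\tfrac13,\dots\},$$

and is exponentially δISS for every other $\theta\in(0,1]$.

Wilkie's theorem [18] states that every subset of $\mathbb R$ defined by a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, with real parameters, is a finite union of points and intervals. The set above is not of this form, which proves the following.

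**Corollary 4.** No such formula in the real weights characterizes δISS, or exponential δISS, of LSTM networks with $n$ neurons.

This covers every finite combination of matrix norms, spectral radii, sigmoids, hyperbolic tangents and matrix inequalities of fixed size. An analogous obstruction to algebraic criteria for switched linear systems is due to Kozyakin [19].

## V. CONCLUSION

For sufficiently large LSTM networks, the conservatism of stability conditions cannot be eliminated. Every terminating sufficient test rejects some exponentially δISS network, and every sound certificate system misses some δISS network. The second statement also holds for tanh networks.

These are worst-case results. The constant $n_0$ is large and has not been optimized, and the stability margins of the constructed networks can be extremely small. Nothing is claimed about typical trained models. The proofs use the input in an essential way, so they do not settle stability under a fixed constant input. Decidability of exponential δISS for tanh networks also remains open here, because the verifier uses the LSTM cells.

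## APPENDIX: PROOFS

Two elementary facts are used throughout.

**(F1)** Shift the time origins of uniformly bounded forward trajectories by times tending to infinity, or those of complete trajectories by arbitrary times. A subsequence then converges pointwise to a complete trajectory. This follows by diagonal extraction, and applies equally to pairs of trajectories.

**(F2)** Suppose (3) holds on an invariant box. A sequence in that box which satisfies the state equation up to errors of norm $\epsilon$ stays within $\mu\epsilon/(1-\lambda)$ of the exact trajectory with the same initial state. To see this, remove the errors one at a time and sum (3). Since $f$ is Lipschitz in $u$, it follows that (3) on $\mathcal X$ implies exponential δISS.

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* If the network is δISS, apply the definition from an initial time tending to $-\infty$. This gives the echo state property.

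Conversely, assume the echo state property. For two trajectories, let $s=\|x_0-x_0'\|$ and let $d$ be the maximal input difference. Let $b(N)$ be the supremum of $\|x_k-x'_k\|$ over $k\ge N$ and $d\le1/N$, with $b(0)=\operatorname{diam}\mathcal X$ and $b(\infty)=0$. By (F1), $b(N)\to0$.

Let $a(t)$ be the supremum of $\|x_k-x'_k\|$ over $k\ge0$ and $s,d\le t$. Using Lipschitz continuity for $k<N$ and $b(N)$ for $k\ge N$ shows that $a(t)\to0$ as $t\to0$. Therefore

$$
\begin{aligned}
\|x_k-x'_k\|&\le\min\{a(s)+a(d),\ b(k)+b(\lfloor1/d\rfloor)\}\\
&\le\sqrt{a(s)b(k)}+a(d)+b(\lfloor1/d\rfloor).
\end{aligned}
$$

The first term has a $\mathcal{KL}$ majorant and the others have a $\mathcal K_\infty$ majorant.

*Lemma 2.* Since $\mathcal X$ is convex and invariant, (4) implies (3) on $\mathcal X$, and (F2) gives exponential δISS. Conversely, differentiating (3) in the interior of $\mathcal X$ and using continuity gives (4) for large $T$. If $\bar c=0$ there is no interior, but then the Jacobian decays like $(\bar\sigma^{\rm f})^T$ by direct calculation.

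The maximum in (4) is continuous in the weights. It can be computed to any accuracy on a grid, using bounds on second derivatives. Searching over $T$ and over the accuracy proves item 2.

For an acyclic network, order the variables as $c_{(1)},h_{(1)},c_{(2)},h_{(2)},\dots$. The one-step Jacobians are bounded and lower triangular, with diagonal entries in $[0,\bar\sigma^{\rm f}]$. For (2) the diagonal is zero. A fixed diagonal scaling makes them uniform contractions, which proves item 3. ∎

### B. Proofs of Lemmas 3 and 4

*Lemma 3.* Represent the equation $a=0$ by $q(a)$, "and" by a sum, and "or" by $o$. Align times by applying $\psi$, which delays a signal and preserves its sign and its zeros.

*Lemma 4.* Write $\psi^j$ for the $j$-th iterate of $\psi$. A delay line gives the signals

$$\pi_{k(j)}=\psi^{j-1}(q(u_{k-j})),\qquad j=1,\dots,2m.$$

They are nonnegative, and $\pi_{k(j)}=0$ exactly when $u_{k-j}=0$. For some $\epsilon>0$, the last $2m$ inputs can be chosen to give $\pi_k$ any value in $(0,\epsilon)^{2m}$. Define

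$$\Pi_1=\pi_{(1)},\qquad\Pi_{j+1}=o\big(\Pi_j,\psi^{j-1}(\pi_{(j+1)})\big),\qquad Y_{(j)}=o\big(\Pi_{2m},\psi^{2m-1}(\pi_{(j)})\big).$$

The delays match, so $Y(\pi_k)$ is a vector of signals at time $k+2m$. It vanishes whenever some component of $\pi_k$ does.

On the positive orthant, the Jacobian of $Y$ has the form $\Delta+ab^\top$, with $\Delta$ positive diagonal and $a,b\ge0$. Its determinant is $\det\Delta\,(1+b^\top\Delta^{-1}a)>0$. At $\pi=(\epsilon/2,\dots,\epsilon/2)$ all components of $Y$ are equal. By the inverse function theorem, the image of $(0,\epsilon)^{2m}$ under

$$\pi\mapsto(Y_{(j)}-Y_{(j+m)})_{j\le m}$$

contains $[-1/K,1/K]^m$ for an integer $K$ depending only on $m$. Set $w_{(j)}=K(Y_{(j)}-Y_{(j+m)})$.

Apply the input in frames of $2m$ nonzero samples followed by a zero. Once per frame, the delay line holds exactly the nonzero samples, and $w$ can be prescribed. At all other times it contains a zero, and $w=0$. A time shift completes the proof. ∎

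### C. Proof of Lemma 5

Hooper's theorem [13] gives an algorithm that maps $\mathcal M$ to a one-tape machine $\mathcal M'$ with the following property. The machine $\mathcal M'$ runs forever from some configuration, with arbitrary state and arbitrary infinite tape, if and only if $\mathcal M$ does not halt.

**Part 1: coding.** Number the states and the symbols of $\mathcal M'$ within $\{1,\dots,K\}$, where $K\ge7$, and put

$$P_a(x)=\frac{x+2a}{2K+1}.$$

The intervals $P_a([0,1])$, $a=1,\dots,K$, are disjoint subsets of $(0,1]$. A half-tape $a_1a_2\cdots$ is coded by $\lim_jP_{a_1}(\cdots P_{a_j}(0))$.

Any $x\in[0,1]$ can be decoded. If $x\in P_a([0,1])$ for a tape symbol $a$, output $a$ and continue with $P_a^{-1}(x)$. Otherwise output blanks forever. Thus $P_a(x)$ always decodes to $a$ followed by the decoding of $x$.

An *instruction* is a tuple $v\in\{1,\dots,K\}^6$ describing a transition of $\mathcal M'$. In state $v_{(1)}$, reading $v_{(2)}$, the machine enters state $v_{(3)}$, writes $v_{(4)}$, and moves right or left according as $v_{(6)}=1$ or $2$. The entry $v_{(5)}$ ranges over all tape symbols and denotes the symbol found after the move.

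Write an instruction as the word $1^{v_{(1)}}2^{v_{(2)}}\cdots6^{v_{(6)}}7$. Concatenate these words into $i_1\cdots i_L$, and put $\omega_0=P_{i_1}(\cdots P_{i_L}(0))$.

**Part 2: the relation.** The registers are the state $s$, the scanned symbol $a$, the half-tapes $l,r$, a table register $\omega$, a clock $t$ and a vector $v\in\mathbb R^6$. Require $l,r,\omega\in[0,1]$. Require the others to lie in $[0,K+L]$, and rescale them to $[0,1]$ at the end. The moves are listed below, with unmentioned registers unchanged.

- *Read $i$*, for $i=1,\dots,6$: $\omega=P_i(\omega')$, $v'_{(i)}=v_{(i)}+1$ and $t'=t+1$.
- *Skip*: $\omega=P_7(\omega')$, $v'=0$ and $t'=t+1$.
- *Execute right*: $\omega\in P_7([0,1])$, $v_{(6)}=1$, $(s,a)=(v_{(1)},v_{(2)})$, and
$$(s',a')=(v_{(3)},v_{(5)}),\quad l'=P_{v_{(4)}}(l),\quad r=P_{v_{(5)}}(r'),\quad(\omega',t',v')=(\omega_0,0,0).$$
- *Execute left*: the same, with $v_{(6)}=2$ and with $l,r$ exchanged.

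Since $P_a(x)$ is affine in $(a,x)$, these are nine rational polytopes of fixed format.

**Part 3: correctness.** Along a path, the clock forces executions at bounded intervals. Each execution resets $(\omega,v)$ to $(\omega_0,0)$. By disjointness, the letters read afterwards are $i_1,i_2,\dots$, so $v$ is an instruction at the next execution. Decoding $(s,a,l,r)$ at successive executions gives an infinite run of $\mathcal M'$.

Conversely, an infinite run gives an infinite forward sequence of moves, by scanning to the required instruction at each step. The relation is compact, so shifts of this sequence have a path as a limit point. ∎

### D. Proof of Lemma 6

**Part 1: construction.** Apply Lemma 4 with $m=2d+I+2$, and split

$$w=(w^0,w^a,w^b,w^s,w^*)\in\mathbb R\times\mathbb R^d\times\mathbb R^d\times\mathbb R^I\times\mathbb R.$$

Write $g=\tanh w$, with the same superscripts. Add $2d$ neurons with zero input and output arguments, whose cells obey

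$$c^a_{k+1}=\tfrac12c^a_k+\tfrac12g^a_k,\qquad c^b_{k+1}=\sigma(2w^0_k)\,c^b_k+\tfrac12g^b_k.\tag{7}$$

Their hidden states are $h^a=\frac12\tanh c^a$ and $h^b=\frac12\tanh c^b$. With $\kappa=2^{D+2}$, define

$$Z_k=2\kappa(g^b_k-g^a_k),\qquad Z'_k=2^{1-D}\kappa\big(g^b_k-\tfrac12g^a_k\big).$$

Call time $k$ *idle* if $w^0_k,w^a_k,w^b_k$ vanish. Call it *active* if $g^0_k=-1/2$ and, for one of the polytopes,

$$\varsigma\,\ell_i(Z_k,Z'_k)=2q(w^s_{k(i)}),\qquad i=1,\dots,I.\tag{8}$$

The two cases exclude each other. The test at time $k$ requires that $h^a_k=h^b_k$, and that one of the times $k-D+1,\dots,k$ be active and the others idle.

The quantities $\varsigma$, $\varsigma g_k$ and $q(w^s_k)$ are signals at time $k+1$. Lemma 3 therefore converts the test into a signal $e\ge0$. The coefficients of $\mathcal R$ enter only the neurons that apply $q$ to the residuals of (8), and they enter affinely.

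**Part 2: proof of item 1.** Suppose $e\equiv0$. The active times form a coset of $D\mathbb Z$, all other times are idle, and $c^a=c^b=:c$.

At an active time, (8) gives $(Z_k,Z'_k)\in\mathcal R$, and $\sigma(2w^0_k)=1/4$. Equating the two updates in (7) gives

$$c_k=2(g^b_k-g^a_k)=Z_k/\kappa,\qquad c_{k+1}=g^b_k-\tfrac12g^a_k=2^{D-1}Z'_k/\kappa.\tag{9}$$

Each of the next $D-1$ steps halves $c$. Hence $Z_{k+D}=\kappa c_{k+D}=Z'_k$, and the values of $Z$ at active times form a path. It is periodic if the trajectory is.

**Part 3: proof of item 2.** Given a path $(z_t)$, choose at time $tD$

$$g^0=-\tfrac12,\qquad g^a=\frac{2^Dz_{t+1}-z_t}{\kappa},\qquad g^b=\frac{2^Dz_{t+1}-z_t/2}{\kappa}.$$

All entries have modulus at most $1/2<\tanh1$, and $(Z,Z')=(z_t,z_{t+1})$. Since $2q(1)>\varsigma$, equations (8) have a solution $w^s\in[0,1]^I$ for a polytope containing this pair. Put $w=0$ at all other times. Lemma 4 realizes this sequence together with the prescribed $w^*$.

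The sequence $c$ given by (9) and by halving at idle times is a bounded solution of both recursions (7). Each recursion has only one bounded solution. Thus $c^a=c^b$ and $e\equiv0$. ∎

### E. Proof of Lemma 7

**Part 1: matrices.** Apply the standard reduction to the modified Post correspondence problem [20] to a fixed universal machine. From $\mathcal N$, it computes a fixed number $J$ of pairs $(\alpha_j,\beta_j)$ of words over $\{1,2\}$ such that $\mathcal N$ halts if and only if

$$\alpha_1\alpha_{j_1}\cdots\alpha_{j_s}=\beta_1\beta_{j_1}\cdots\beta_{j_s}$$

for some $s\ge0$ and some indices.

Read two words as integers $x,y$ in base three. Appending pair $j$ acts on $(1,x,y,x^2,xy,y^2)$ by an integer matrix $N_j$. Let $a_0$ be the vector of the first pair, and let $b$ represent the form $1-(x-y)^2$. Then $\mathcal N$ halts exactly when some $b^\top N_{j_s}\cdots N_{j_1}a_0$ is positive. In $\mathbb R^7$, set

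$$a=\begin{bmatrix}a_0\\0\end{bmatrix},\quad M_0=\begin{bmatrix}I_6&0\\0&0\end{bmatrix},\quad M_j=\begin{bmatrix}N_j&0\\0&0\end{bmatrix},\quad M_{J+1}=\begin{bmatrix}0&0\\b^\top&0\end{bmatrix}.$$

Some product of these matrices maps $a$ to a vector with positive seventh component if and only if $\mathcal N$ halts.

Fix a rational $\theta\in(0,1/4]$ such that $\psi(s)/2\ge\theta s$ and $q(s)\ge\theta s^2$ on $[0,1]$. Multiply $a$ and the $M_j$ by positive rationals so that $\|a\|_1\le1/2$ and $\sum_j\|M_j\|_1\le\theta$.

**Part 2: construction and item 1.** Put $\xi_j=j/(J+1)$ for $0\le j\le J+1$. The construction of Lemma 3, followed by $\psi$, gives signals $t^j,r\in[0,1]$ that are continuous functions of the same delayed sample of $w^*$. They can be chosen so that $t^j$ vanishes exactly at the points $\xi_i$ with $i\ne j$, and $r$ vanishes exactly at all the points $\xi_i$. Define

$$G(t,v)=\psi(1-t+v)-\psi(1-t)-\psi(1+v)+\psi(1),\qquad\chi(t)=\psi'(1-t)-\psi'(1).$$

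Since $0<\psi'\le1$ and $|\psi''|\le1$,

$$|\partial_vG|\le1,\qquad|G|\le\min\{|t|,|v|\},\qquad|G(t,v)-\chi(t)v|\le v^2.\tag{10}$$

Moreover, $\chi(0)=0$ and $0<\chi\le1$ on $(0,1]$.

The following recursions have rational combinations of values of $\psi$ on their right sides, so they are realized by signals:

$$
\begin{aligned}
v_{k+1}&=\sum_jM_jG(t^j_k,v_k)+a\,\psi(r_k),\\
\nu_{k+1}&=\tfrac12\psi(\nu_k)+\sum_{i=1}^7q(v_{k(i)}).
\end{aligned}\tag{11}
$$

Set $p=(v_{(7)}-\nu)/100$. On complete trajectories $\|v\|_1\le1$ and $0\le\nu\le15$, so $|p|\le1/5$. If $w^*\equiv0$, then $r$, $v$, $\nu$ and $p$ vanish.

To prove exponential forgetting, consider two arbitrary trajectories with equal inputs. Differences in the acyclic part and in the cells of the gate neurons decay exponentially. Whatever its cell state, each neuron realizing $\psi$ is 1-Lipschitz in its argument. Up to those decaying terms,

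$$\|\Delta v_{k+1}\|_1\le2\theta\|\Delta v_k\|_1,\qquad|\Delta\nu_{k+1}|\le\tfrac12|\Delta\nu_k|+2\|\Delta v_k\|_1.$$

Every remaining state is a Lipschitz function of these quantities at the preceding time. This proves (3).

**Part 3: proof of item 2.** Start (11) from $v=0$, $\nu=0$ at time $-T$. Compare it with

$$\bar v_{k+1}=\sum_j\chi(t^j_k)M_j\bar v_k+a\,\psi(r_k),\qquad\bar v_{-T}=0.$$

Each $\bar v_k$ is a nonnegative combination of matrix products applied to $a$. If $\mathcal N$ does not halt, then $\bar v_{k(7)}\le0$.

By (10), the error $\epsilon_k=\|v_k-\bar v_k\|_1$ satisfies $\epsilon_{k+1}\le\theta(\epsilon_k+\|v_k\|^2)$. In particular $\epsilon_k\le1$. If $\nu_k\ge\epsilon_k$, the choice of $\theta$ gives

$$\nu_{k+1}\ge\tfrac12\psi(\epsilon_k)+\theta\|v_k\|^2\ge\epsilon_{k+1}.$$

By induction, $v_{k(7)}\le\epsilon_k\le\nu_k$. As $T\to\infty$, these solutions converge to the complete trajectory, so $p\le0$.

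**Part 4: proof of item 3.** Let $j_1,\dots,j_s$ solve the correspondence problem. Let $w^*$ repeat the values

$$\xi,\ \xi_{j_1},\dots,\xi_{j_s},\ \xi_{J+1},\ 0,$$

each followed by $D-1$ zeros. Here $\xi>0$ is small. By continuity, $\eta=\psi(r(\xi))$ takes every sufficiently small positive value.

Starting from $v=0$, the sample $\xi$ produces $v=\eta a$. Each later sample $\xi_j$ applies only $M_jG(t^j,\cdot)$, with $t^j>0$ independent of $\eta$. By (10), the sample $\xi_{J+1}$ produces $v_{(7)}=C'\eta+O(\eta^2)$ with $C'>0$, and sets the other components to zero. The next sample resets $v$ exactly to zero. At all other times $v_{(7)}=0$.

Thus $v$ is periodic and $O(\eta)$, and the corresponding $\nu$ is periodic and $O(\eta^2)$. This gives (5). ∎

### F. Proof of Lemma 8

Item 1 follows by differentiation. Write $\tau=\tanh c$.

For $c<0$, one has $0<\sigma(4\tau)<1/2$ and $c<\tanh\tau<0$. This gives $c<\varphi(c,0)<0$.

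For $0<c\le1$, concavity and $\tanh(2\tanh1)>0.9$ give $2\sigma(4\tau)=1+\tanh2\tau\ge1+0.9c$. Applying $\tanh x\ge x/\sqrt{1+x^2}$ twice gives $\tanh\tau\ge c/\sqrt{1+2c^2}$. Since $(1+0.9c)^2>1+2c^2$, item 2 follows.

For $c\ge1$ and $s\ge-1/4$, one has $\tau>0.76$ and $\tau+s>0.51$. All terms of $\partial_c\varphi$ are then positive, and

$$\partial_c\varphi\le\tfrac12+\operatorname{sech}^2c\,\big[\operatorname{sech}^2(2\tau)+\operatorname{sech}^2(\tau+s)\big]\le\tfrac12+0.42\,(0.2+0.8)=0.92.\qquad∎$$

### G. Proof of Theorem 1

Take the relation of Lemma 5 for $\mathcal M$, its verifier from Lemma 6, and the accumulator of Lemma 7 for $\mathcal N$, driven by $w^*$. Together they form the *upstream network*, which is exponentially forgetting. Append the detector with

$$s=e-p.$$

The weights are computable rationals and the number of neurons is fixed. Any larger number is reached by adding disconnected neurons with zero weights. Below, $c$ denotes the detector cell.

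**Part 1: the relation has no path and $p\le0$.** Then $s\ge e\ge0$ on complete trajectories. It is first shown that $c>1$ on all of them.

Suppose $c_0\le1$. By Lemma 8, $c_k<1$ for all $k<0$. The derivative $\partial_s\varphi$ has a positive lower bound $\kappa_0$ on the relevant compact set, so for $k<0$

$$c_{k+1}-c_k\ge\varphi(c_k,s_k)-\varphi(c_k,0)\ge\kappa_0e_k.$$

Since $c$ is bounded,

$$\sum_{k<0}e_k<\infty.\tag{12}$$

By (F1), some complete trajectory has $e\equiv0$. Lemma 6 then gives a path, which is a contradiction.

All complete trajectories therefore lie in the open set $\{c>1,\ s>-1/4\}$. By (F1) again, there is $T\ge1$ such that every trajectory in $\mathcal X$ lies in this set for all $k\ge T$. For two trajectories with equal inputs, Lemma 8 gives

$$|\Delta c_{k+1}|\le0.92\,|\Delta c_k|+|\Delta s_k|,\qquad k\ge T.$$

The difference $\Delta s_k$ decays exponentially, in proportion to the initial distance. The first $T$ steps have a uniform Lipschitz constant. Thus (3) holds on $\mathcal X$, and the network is exponentially δISS.

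**Part 2: the relation has a path.** Choose a complete upstream trajectory with $e\equiv0$ and $w^*\equiv0$, so that $s\equiv0$. The detector started at $(0,0)$ stays there. Started at $(1,\frac12\tanh1)$, it keeps $c\ge1$. By (F1), two complete trajectories with the same input remain at distance at least $1$. By Lemma 1, the network is not δISS.

**Part 3: the relation has a path and $\mathcal N$ halts.** Choose a complete upstream trajectory with $e\equiv0$ and with $w^*$ as in item 3 of Lemma 7. Then $s=-p$ is $P$-periodic. Let $\Phi_\eta$ be the map (6) iterated over one period. By (5) and Lemma 8,

$$\Phi_\eta(0)=-C\eta/2+O(\eta^2).$$

Fix $\delta\in(0,1/4)$ such that $\partial_c\varphi>0$ for $|c|,|s|\le2\delta$. When $s\equiv0$, the interval $[-\delta,0]$ is invariant and its left endpoint moves strictly to the right. Hence one can fix $\eta>0$ so small that:

- $\Phi_\eta$ maps $[-\delta,0]$ into $(-\delta,0)$, with all intermediate values in $(-2\delta,2\delta)$;
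- $\varphi(c,s_k)\ge\varphi(1,s_k)>1$ for all $c\ge1$ and all $k$.

These inclusions are strict. So there is $\epsilon>0$ with the following property. If each step of (6) is perturbed by at most $\epsilon$, the orbit of $0$ stays below $1/2$ and the orbit of $1$ stays at least $1$.

Now perturb all the weights, including those equal to zero. For small perturbations, the box $\mathcal X_{\bar c+2}$ is invariant for both networks, and their transition maps are uniformly close on it. Keep the input and the upstream initial state chosen above.

By (F2), the perturbed upstream state stays uniformly close to the original one, whatever the detector does. The perturbed detector also has $2h$ uniformly close to $\tanh c$. It therefore satisfies (6) up to errors smaller than $\epsilon$. The two detector initial states of Part 2 give trajectories that stay at least $1/2$ apart. By (F1) and Lemma 1, the perturbed network is not δISS. ∎

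### H. Proof of Theorem 2

Use Lemma 7 with $w^*=u$, and append a scalar system $z_{k+1}=\phi(z_k,p_k)$.

In the LSTM case, $z$ is the cell of one neuron with forget and input arguments $p$, output argument $0$ and candidate argument $2h$. In the tanh case, $z$ is a signal formed from five neurons. The two maps are, respectively,

$$\phi(z,p)=\sigma(p)\big(z+\tanh(\tanh z)\big),\qquad\phi(z,p)=\tanh z+G(p,z).$$

Both satisfy $\phi(0,p)=0$ and $\partial_z\phi(0,p)=1+\kappa_1p+O(p^2)$ with $\kappa_1>0$. Both also satisfy

$$|\phi(z,p)|<|z|\qquad\text{for }z\ne0,\quad-\tfrac15\le p\le0.\tag{13}$$

This is immediate for the first map. For the second and $0<|z|\le1$, the ratio $G(p,z)/z$ is an average of $\psi'(1-p+y)-\psi'(1+y)$ over values $|y|\le1$. It lies in $[-1,0]$, while $\tanh(z)/z\in(0,1)$. For $|z|>1$, (10) gives $|\phi|\le\tanh|z|+1/5<|z|$.

**Part 1: $\mathcal N$ does not halt.** Then (13) applies on every complete trajectory. If $z_0\ne0$, all earlier values of $z$ lie in a compact set that excludes zero. On this set $|\phi|/|z|$ is uniformly below one, which contradicts boundedness in the past. Hence $z\equiv0$. The other states are determined by the input, so Lemma 1 gives δISS.

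**Part 2: $\mathcal N$ halts.** Use (5) with $D=1$. Along the periodic trajectory with $z\equiv0$, the period map of $z$ has derivative

$$\prod_{k=0}^{P-1}\partial_z\phi(0,p_k)=1+\kappa_1C\eta+O(\eta^2)>1$$

for small $\eta$. Arbitrarily small initial deviations then grow to a fixed size under the same input. This contradicts δISS. ∎

### I. Proofs of Corollaries 1–3

*Corollary 1.* No terminating algorithm separates the machines that halt with output $0$ from those that halt with output $1$ [21]. Given a machine, construct $\mathcal M$ to halt exactly in the first case and $\mathcal N$ exactly in the second. Items 1 and 3 of Theorem 1 give the first claim.

Next, fix a nonhalting $\mathcal N$. Items 1 and 2 reduce halting to exponential δISS. Lemma 2 gives the reverse reduction.

*Corollary 2.* If a sound certificate system covered all δISS networks, enumerating certificates would make δISS semidecidable. By Theorem 2, nonhalting would then be semidecidable, which is false. Lemma 1 transfers this to the echo state property. Theorem 1 with a nonhalting $\mathcal N$ also reduces nonhalting to the failure of δISS for LSTM networks.

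*Corollary 3.* For items 1 and 2, use Theorem 1 with a nonhalting $\mathcal N$.

**Item 1.** Let $d_k$ be the largest distance at time $k$ between two trajectories in $\mathcal X$ with equal inputs. It can be computed to any accuracy. If $\mathcal M$ does not halt, then $d_k\ge1$ for all $k$. If $\mathcal M$ halts and $F$ exists, then

$$d_k\le F(1-1/F)^k\operatorname{diam}\mathcal X<1/2$$

for a computable $k$. Evaluating this $d_k$ would decide halting.

**Item 2.** The existence of a periodic path is semidecidable, by solving linear programs for each period. Since nonhalting is not semidecidable, some relation from Lemma 5 has a path but no periodic path. Its network is not δISS.

Under a periodic input, the upstream complete trajectory is unique and hence periodic. By Lemma 6, $e\not\equiv0$, so (12) is impossible. Thus $c>1$ on every complete trajectory with this input. By Lemma 8 there is only one such trajectory, and it is periodic. Applying (F1) with shifts by multiples of the period shows that all trajectories converge to it.

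**Item 3.** Take the verifier for $\mathcal M$, with output $e$ and interval $[-1,0]$. By (F1) and Lemmas 5 and 6, some trajectory meets the constraint forever exactly when $\mathcal M$ does not halt.

Number its $n'$ neurons in acyclic order. Replace neuron $i$ by $Q^{n'-i}$ copies, and replace each occurrence of $h_{(i)}$ in the arguments and in the output by the average of its copies. The new network is acyclic, and its complete trajectories are copies of the original ones.

Absolute row sums are unchanged, and so are the $\bar\sigma^\star$. A recurrent weight $U_{(ij)}$ with $j<i$ becomes a block of norm $|U_{(ij)}|Q^{(j-i)/2}$. Hence all $\|U_\star\|\to0$ and $\rho(A_\delta)\to\bar\sigma^{\rm f}<1$ as $Q\to\infty$. A suitable integer $Q$ can be found by search. ∎
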